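# Measure Multipliers in Multistage Convex Stochastic Programming: The Exact Condition on a Compactly Supported Distribution

Claude

*Autonomous unpublished manuscript*

Multistage convex stochastic programs are considered with continuous data, a compact decision set, and a compactly supported distribution. For "laminary" distributions, Rockafellar and Wets showed that almost sure strict feasibility yields Lagrange multipliers which are Borel measures, and that the pointwise, almost sure, and continuous formulations have the same value. The distributions for which these conclusions hold for all such programs, in all decision dimensions, are determined here. They are those for which, after almost every history, conditional sampling can approximate every finite scenario tree in the support. A geometric measure of the failure of this property is shown to equal the worst-case tolerance needed to pass from almost sure to pointwise constraints that are 1-Lipschitz in the observations. The property holds for every distribution with a positive density on a convex body, and every compactly supported distribution acquires it when one redundant statistic is recorded per stage. If strict feasibility holds pointwise, the pointwise problem has measure multipliers and nearly optimal continuous solutions with no further condition on the distribution.

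## 1. Introduction

Consider a decision process with $N$ stages. At stage $k$ a vector $\xi_k\in R^{\nu_k}$ is revealed, and then a decision $x_k\in R^{n_k}$ is taken, where $n_k\ge1$. We call $\mathbf n=(n_1,\dots,n_N)$ the *dimension vector* and put $n=\sum n_k$. The scenario $\xi=(\xi_1,\dots,\xi_N)$ has distribution $\sigma$ on a set $\Xi$.

Superscripts denote truncation. Thus $\xi^k=(\xi_1,\dots,\xi_k)$ is the history at stage $k$, and $\Xi^k$ and $\sigma^k$ are the images of $\Xi$ and $\sigma$ under $\xi\mapsto\xi^k$. The same notation is used for decisions. For $k=0$ the truncated sets are single points.

Let $\mathcal N$ be the space of *nonanticipative* recourse functions
$$x(\xi)=(x_1(\xi^1),\dots,x_N(\xi^N)),$$
with each $x_k$ bounded and Borel on $\Xi^k$. The constraints and the cost are
$$x(\xi)\in X,\qquad f_i(\xi,x(\xi))\le0\quad(i=1,\dots,m),\tag{1.1}$$
$$\Phi(x)=\int_\Xi f_0(\xi,x(\xi))\,\sigma(d\xi).\tag{1.2}$$
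The following assumptions are in force throughout.

(a) *$X\subset R^n$ is nonempty and convex, and $f_0,\dots,f_m:\Xi\times X\to R$ are convex in $x$.*

(b) *$\Xi$ is the support of $\sigma$ and is compact.*

(c) *$X$ is compact.*

(d) *$f_0,\dots,f_m$ are continuous.*

A *problem over $\sigma$* is any choice of $\mathbf n,X,m,f_0,\dots,f_m$ with these properties. It has three formulations:

- $(\mathrm P)$: minimize $\Phi$ over the $x\in\mathcal N$ satisfying (1.1) for every $\xi\in\Xi$.
- $(\mathrm P_\infty)$: minimize $\Phi$ over the $x\in\mathcal N$ satisfying (1.1) almost surely.
- $(\mathrm P_c)$: minimize $\Phi$ over the continuous feasible solutions of $(\mathrm P)$.

We write $(\mathrm P^t)$ for $(\mathrm P)$ with $f_i\le0$ replaced by $f_i\le t$. An infeasible problem has value $+\infty$.

Rockafellar and Wets [1, Theorem 1] proved that if $(\mathrm P_\infty)$ is strictly feasible, the three formulations have the same value, and optimality in $(\mathrm P)$ is characterized by multipliers which are measures on $\Xi$. They assumed also that $\operatorname{int}X\neq\emptyset$ and that $\sigma$ is *laminary*. This notion, taken from [2], makes two demands for each $k=1,\dots,N-1$:

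1. The section of $\Xi$ over $h\in\Xi^k$ depends lower semicontinuously on $h$.
2. If $S\subset\Xi$ and $S^k$ are Borel and $\sigma(S)=1$, then for almost every $h\in S^k$ the section of $S$ over $h$ is dense in that of $\Xi$.

Laminarity excludes some very ordinary distributions. An example is the uniform distribution on the oblique cone
$$\operatorname{conv}\big(\{(\cos\theta,\sin\theta,0):\theta\in R\}\cup\{(1,0,1)\}\big)\subset R^2\times R.\tag{1.3}$$
Its section over $(1,0)$ is an interval, while its sections over the rest of the unit circle are points. On the other hand, examples in [2] show that the three values can differ when nothing is assumed. *Our purpose is to find the exact condition on $\sigma$, and to measure what is lost when it fails.*

Later work treats neighboring questions. For almost sure constraints, Pennanen and Perkkiö [3] obtain dual solutions in great generality. These are random variables under a condition extending relatively complete recourse, and otherwise may involve singular functionals. Perkkiö [4, 5] studies continuous essential selections and integral functionals on continuous functions, without nonanticipativity. Geiersbach and Henrion [6] compare almost sure and pointwise constraints for a decision fixed in advance, and Obłój and Wiesel [7] compare quasi-sure and pathwise superhedging. For the equivalence of the three multistage formulations, the strongest results we know remain those of [1, 2].

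The condition is stated in terms of scenario trees. Fix $\mathbf n$ and let
$$I_k=\prod_{j=k}^{N-1}\{0,1,\dots,n_j\},$$
so that $I_N$ is a single point. A *$k$-tree in $\Xi$* is a map $\omega:I_k\to\Xi$ such that, for $j=k,\dots,N$, the history $\omega(\ell)^j$ depends only on $(\ell_k,\dots,\ell_{j-1})$. In particular $\omega(\ell)^k$ is independent of $\ell$. The common value of $\omega(\ell)^{k-1}$ is the *stem* of $\omega$. Different branches may coincide.

Let $T_k$ be the compact set of $k$-trees, and $T_k(h)$ the set of those with stem $h\in\Xi^{k-1}$. Then $T_N=\Xi$. For $k<N$, a $k$-tree is the same thing as a list of $n_k+1$ elements of $T_{k+1}$ with a common stem.

Let $\Gamma_k(h)$ be the set of extensions of $h$ in $\Xi^k$. Let $\kappa_k(h)$ be a Borel version of the conditional law of $\xi^k$ given $\xi^{k-1}=h$. After a change on a null set, $\kappa_k(h)$ is carried by $\Gamma_k(h)$ for every $h$. Conditional sampling, the usual way of generating scenario trees [8], gives probability measures on $T_k(h)$:
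$$\mu_N(h)=\kappa_N(h),\qquad \mu_k(h)=\int\mu_{k+1}(h')^{\otimes(n_k+1)}\,\kappa_k(h)(dh').\tag{1.4}$$
Write $S_k(h)$ for the support of $\mu_k(h)$. We call $\sigma$ *$\mathbf n$-exhaustive* if

(e) *$S_k(h)=T_k(h)$ for $\sigma^{k-1}$-almost every $h$, for $k=1,\dots,N$.*

We call $\sigma$ *exhaustive* if this holds for every $\mathbf n$.

To measure the failure of (e), let $\Delta_k$ be the set of probability vectors on $I_k$. For $\lambda\in\Delta_k$ consider the pseudometric
$$d_\lambda(\omega,\eta)=\sum_{\ell\in I_k}\lambda_\ell\,|\omega(\ell)-\eta(\ell)|,$$
and put
$$\gamma_k(h)=\sup\{d_\lambda(\omega,S_k(h)):\omega\in T_k(h),\ \lambda\in\Delta_k\}.$$
These functions are Borel, by (3.1) below. The *defects* of $\sigma$ are
$$\delta_{\mathbf n}(\sigma)=\max_{1\le k\le N}\|\gamma_k\|_{\mathcal L^\infty(\sigma^{k-1})},\qquad \delta(\sigma)=\sup_{\mathbf n}\delta_{\mathbf n}(\sigma).\tag{1.5}$$
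They vanish exactly when $\sigma$ is $\mathbf n$-exhaustive and exhaustive, respectively.

Theorem 1 below replaces laminarity by (e), and also says what remains true without (e). Theorem 2 shows that exhaustiveness is necessary if all decision dimensions are admitted, and that $\delta(\sigma)$ is an exact constant for each $\sigma$. Theorem 3 identifies classes of exhaustive measures, which include the laminary ones and the example (1.3).

Several ingredients are borrowed. The separation and minimax arguments in Propositions 2 and 5 are those of [1]. The sets in Proposition 3 are induced constraints in the sense of Wets [9]. We describe them by repeated use of Helly's theorem, whose role in semi-infinite programming is classical [10]; see [11] for sampling in multistage robust programs. The centered variables in Proposition 6 are suggested by the martingale multipliers of [12]. The construction for Theorem 3(iii) combines iterated conditioning, as in [13], with the Stone representation of quantifiers [14].

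## 2. Lagrangian Function and Duality Theorems

Let $\mathcal X$ be the set of $x\in\mathcal N$ with all values in $X$, and $\mathcal X_c$ the set of its continuous members. Let $\mathcal P$ be the cone of $m$-tuples of finite nonnegative Borel measures on $\Xi$. Following [1], define on $\mathcal X\times\mathcal P$
$$L(x,p)=\Phi(x)+\sum_{i=1}^m\int_\Xi f_i(\xi,x(\xi))\,p_i(d\xi),\qquad g(p)=\inf_{x\in\mathcal X}L(x,p).\tag{2.1}$$
The supremum of $L(x,\cdot)$ is $\Phi(x)$ when $x$ is feasible for $(\mathrm P)$, and $+\infty$ otherwise. There are two dual problems:

- $(\mathrm D)$: maximize $g$ over $\mathcal P$.
- $(\mathrm D_1)$: maximize $g$ over the $p\in\mathcal P$ that are absolutely continuous with respect to $\sigma$.

Problem $(\mathrm P)$ is *strictly feasible*, with margin $\varepsilon>0$, if some $\tilde x\in\mathcal N$ satisfies
$$\tilde x(\xi)\in X,\qquad f_i(\xi,\tilde x(\xi))\le-\varepsilon\quad(i=1,\dots,m)\tag{2.2}$$
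for all $\xi\in\Xi$. It is *essentially strictly feasible* if some $\tilde x\in\mathcal N$ satisfies (2.2) almost surely.

A *modulus* for the constraints is a concave nondecreasing function $w:[0,\infty)\to[0,\infty)$ with $w(0)=0$ and
$$|f_i(\xi,x)-f_i(\xi',x)|\le w(|\xi-\xi'|)\qquad(i=1,\dots,m).$$
One exists because the $f_i$ are bounded and uniformly continuous.

**THEOREM 1.** *Assume* (a)–(d).

(i) *If $(\mathrm P)$ is strictly feasible, then*
$$\min(\mathrm P)=\max(\mathrm D)=\inf(\mathrm P_c)\ \ge\ \min(\mathrm P_\infty)=\sup(\mathrm D_1).\tag{2.3}$$
*The saddle points of $L$ are the pairs of optimal solutions of $(\mathrm P)$ and $(\mathrm D)$. Moreover,* (2.2) *has a continuous solution for some positive margin, and the feasible solutions of $(\mathrm P_c)$ are dense in $\mathcal L^1(\sigma)$ among those of $(\mathrm P)$.*

(ii) *Let $w$ be a modulus. If $(\mathrm P)$ is essentially strictly feasible with margin $\varepsilon>w(\delta_{\mathbf n}(\sigma))$, then it is strictly feasible, and*
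$$0\le\min(\mathrm P)-\min(\mathrm P_\infty)\le\frac{w(\delta_{\mathbf n}(\sigma))}{\varepsilon}\,(\max f_0-\min f_0).\tag{2.4}$$

(iii) *If $\sigma$ is $\mathbf n$-exhaustive and $(\mathrm P)$ is essentially strictly feasible, then the conclusions of* (i) *hold, and*
$$\min(\mathrm P)=\max(\mathrm D)=\min(\mathrm P_\infty)=\inf(\mathrm P_c)=\sup(\mathrm D_1).\tag{2.5}$$

The converse needs only very simple problems. Call a problem *linear* if $X$ is a cube with nonempty interior, $f_0$ is linear in $x$, and the constraints have the form $\langle a_i,x\rangle\le b_i(\xi)$ with $a_i$ constant and $b_i$ 1-Lipschitz.

For a statement in fixed dimension we also let the observations carry irrelevant noise. Given $\mathbf n$, let $\iota_j$ be uniform on $\{0,\dots,n_j\}$ for $j<N$, with $\xi,\iota_1,\dots,\iota_{N-1}$ independent. Let $\tilde\sigma$ be the law of the $N$ observations
$$\xi_1,\ (\xi_2,\iota_1),\ \dots,\ (\xi_N,\iota_{N-1}).$$

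**THEOREM 2.** *Let $\sigma$ satisfy* (b).

(i) *Relation* (2.5) *holds for every essentially strictly feasible problem over $\sigma$, of every dimension vector, if and only if $\sigma$ is exhaustive. If $\sigma$ is not exhaustive, then $\inf(\mathrm P)>\min(\mathrm P_\infty)$ for some essentially strictly feasible linear problem.*

(ii) *The defect $\delta(\sigma)$ is the least $t\ge0$ such that*
$$\inf(\mathrm P^t)\le\inf(\mathrm P_\infty)$$
*for every problem over $\sigma$ whose constraint functions are 1-Lipschitz in $\xi$.*

(iii) *Fix $\mathbf n$. Then $\sigma$ is $\mathbf n$-exhaustive if and only if* (2.5) *holds for every essentially strictly feasible problem over $\tilde\sigma$ with dimension vector $\mathbf n$. For $N\le2$, one may replace $\tilde\sigma$ by $\sigma$.*

**THEOREM 3.** *Let $\sigma$ satisfy* (b).

(i) *If $\sigma$ is laminary, it is exhaustive.*

(ii) *If $\Xi$ is convex with nonempty interior and $\sigma$ is equivalent to Lebesgue measure on $\Xi$, then $\sigma$ is exhaustive.*

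(iii) *There are always Borel functions $\zeta_k:\Xi^k\to[0,1]$, depending only on $\sigma$, such that the law $\hat\sigma$ of the observations $\hat\xi_k=(\xi_k,\zeta_k(\xi^k))$ is exhaustive. Every essentially strictly feasible problem over $\sigma$ satisfies* (2.5) *when regarded as a problem over $\hat\sigma$, and the common value is the original $\min(\mathrm P_\infty)$.*

The statistics in (iii) add no information. They supply one compact Euclidean set which carries measure multipliers for all strictly feasible problems $(\mathrm P_\infty)$ over $\sigma$.

The dependence on $\mathbf n$ in (e) is real. Let $q\ge2$, and let $e_1,\dots,e_q$ be the unit vectors of $R^q$. Choose an ordered pair $i\ne j$ uniformly from $\{1,\dots,q\}$, choose $\tau$ independently and uniformly in $[0,1]$, and put
$$\xi_1=\tau e_i,\qquad \xi_2=j.\tag{2.6}$$
Condition (e) holds for $k=2$. The set $S_1$ consists of the trees in $T_1$ that omit at least one value of $\xi_2$, whereas all $q$ values occur in $\Xi$ over $\xi_1=0$. Thus (2.5) holds for all essentially strictly feasible problems of dimension $(n_1,n_2)$ exactly when $n_1\le q-2$.

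The same example shows that the noise in Theorem 2(iii) cannot be omitted for $N=3$. Take $q=4$, insert a constant observation between the two in (2.6), and let $\mathbf n=(1,1,1)$. Every problem is then a two-stage problem with two first-stage variables, so essential strict feasibility gives (2.5). But a 1-tree has four leaves and can display all four values, so (e) fails.

## 3. Proof of the Main Result

Besides basic measure theory and functional analysis, we use three published theorems.

- *Helly's theorem* [15, Section 21]. A family of compact convex sets in $R^d$ has a common point if any $d+1$ of them, repetitions allowed, have one.
- *Fan's minimax theorem* [16, Theorem 2]. Let $A$ be a nonempty compact convex set in a Hausdorff topological vector space, and $B$ a nonempty convex set. If $F:A\times B\to R$ is convex and lower semicontinuous on $A$ and concave on $B$, then $\min_A\sup_BF=\sup_B\min_AF$.
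- *The Arsenin–Kunugui theorem* [17, Theorem 18.18]. If a Borel subset of a product of two Polish spaces has compact sections over the first factor, then its projection on that factor is Borel, and the sections have a Borel selection on the projection.

We first record two facts about trees. By induction in (1.4), each leaf $\eta(\ell)$ has law $\sigma$ under $\int\mu_k(h)\,\sigma^{k-1}(dh)$. Consequently, *if $\sigma(A)=1$, then for almost every $h$, $\mu_k(h)$-almost every tree has all its values in $A$.*

Next, let $Q_k$ be a countable dense subset of $T_k\times\Delta_k$ in which all weights are positive. Then
$$\gamma_k(h)=\sup_{(\omega,\lambda)\in Q_k}\big[d_\lambda(\omega,S_k(h))-d_\lambda(\omega,T_k(h))\big].\tag{3.1}$$
Indeed, the bracket is continuous in $(\omega,\lambda)$ and is at most $\gamma_k(h)$ by the triangle inequality, and its second term vanishes for $\omega\in T_k(h)$. The first term is the essential infimum of $d_\lambda(\omega,\cdot)$ under $\mu_k(h)$, so it is Borel in $h$. The second is lower semicontinuous in $h$, by compactness of $T_k$. Hence $\gamma_k$ is Borel.

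**PROPOSITION 1.** *Let $\theta$ be any finite nonnegative Borel measure on $\Xi$. Every $x\in\mathcal X$ is the limit in $\theta$-measure of a sequence in $\mathcal X_c$.*

*Proof.* We first reduce to the case where $x$ has finite range. Replace $x$ by $(1-\tau)x+\tau a$, with $a$ in the relative interior of $X$ and $\tau>0$ small. We may then suppose that all points of $\operatorname{aff}X$ within some fixed positive distance of the range of $x$ belong to $X$.

List the scalar coordinates of $R^n$ chronologically. Call a coordinate free if, on $\operatorname{aff}X$, it is not an affine function of earlier ones. The free coordinates parametrize $\operatorname{aff}X$, and every other coordinate is an affine function of earlier free ones. Round the free coordinates of $x(\xi)$ to a fine grid and recompute the others. The result is a member of $\mathcal X$ with finite range, uniformly close to $x$.

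Now let $x$ have finite range $F$. Fix $k$ and $z\in F^{k-1}$. The sets $\{h\in\Xi^k:x^k(h)=v\}$, where $v\in F^k$ extends $z$, are disjoint. Enlarge one of them so that they partition $\Xi^k$. Their indicators form a Borel map of $\Xi^k$ into a simplex. This map is the $\theta^k$-almost everywhere limit of continuous maps $(\psi_v)_v$ into the same simplex: approximate it by continuous maps and project these on the simplex. Having done this for all $k$ and $z$, put
$$x'(\xi)=\sum_{v\in F}\psi_{v^1}(\xi^1)\cdots\psi_{v^N}(\xi^N)\,v.$$
Summing out the stages from last to first shows that the weights add up to 1, and that
$$x'_k(\xi)=\sum_{v\in F^k}\psi_{v^1}(\xi^1)\cdots\psi_{v^k}(\xi^k)\,v_k.$$
Thus $x'\in\mathcal X_c$. Along the approximating sequence, the weight of $v=x(\xi)$ tends to 1 for $\theta$-almost every $\xi$. ∎

**PROPOSITION 2.** *Let $(\mathrm P)$ be strictly feasible. Let $\Psi:\mathcal X\to R$ be bounded, convex, and continuous for convergence in $\sigma$-measure. Then $\Psi$ has the same infimum $\beta$ over the feasible sets of $(\mathrm P)$ and $(\mathrm P_c)$, and some $p\in\mathcal P$ satisfies*
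$$\Psi(x)+\sum_i\int f_i(\xi,x(\xi))\,p_i(d\xi)\ge\beta\qquad\text{for all }x\in\mathcal X.\tag{3.2}$$

*Proof.* At first let $\beta$ be any real number not exceeding the infimum for $(\mathrm P_c)$. Let $C$ consist of the $(\alpha,u)\in R\times\mathcal C(\Xi)^m$ for which some $x\in\mathcal X_c$ has $\Psi(x)<\alpha$ and $f_i(\xi,x(\xi))<u_i(\xi)$ for all $i$ and $\xi$. This set is nonempty, open, convex, and stable under addition of nonnegative elements. It does not contain $(\beta,0)$.

Separation and the Riesz representation theorem give $p_0\ge0$ and $p\in\mathcal P$, not both zero, such that
$$p_0\Psi(x)+\sum_i\int f_i(\xi,x(\xi))\,p_i(d\xi)\ge p_0\beta$$
on $\mathcal X_c$. By Proposition 1 with $\theta=\sigma+\sum_{i\ge1} p_i$, and bounded convergence, the inequality holds on $\mathcal X$. Substituting the function $\tilde x$ of (2.2) excludes $p_0=0$. We may therefore take $p_0=1$, which gives (3.2).

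It follows that $\Psi\ge\beta$ on the feasible set of $(\mathrm P)$. In particular $\beta\le\Psi(\tilde x)$ for every admissible $\beta$, so the infimum for $(\mathrm P_c)$ is finite. Taking $\beta$ equal to it completes the proof. ∎

We next describe which functions can be made feasible by a change on a null set. Put $f=\max_{1\le i\le m}f_i$. Define $k$-trees in $X$ just as in $\Xi$, with the same index set $I_k$. For $z\in X^{k-1}$, let $Y_k(z)$ be the nonempty compact convex set of those with stem $z$, and put
$$\varphi_k(\omega,z)=\min_{y\in Y_k(z)}\ \max_{\ell\in I_k}f(\omega(\ell),y(\ell)).\tag{3.3}$$
By compactness, $\varphi_k$ is lower semicontinuous on $T_k\times X^{k-1}$. It is convex in $z$, and it is continuous in $\omega$ because $f$ is uniformly continuous. For a given $t\in R$, define
$$\begin{aligned}K_{k-1}(h)&=\{z\in X^{k-1}:\varphi_k(\omega,z)\le t\text{ for all }\omega\in T_k(h)\}\qquad(1\le k\le N),\\ K_N(\xi)&=\{x\in X:f(\xi,x)\le t\}.\end{aligned}$$
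These sets are compact and may be empty.

**PROPOSITION 3.** *A function $x\in\mathcal N$ agrees almost surely with a feasible solution of $(\mathrm P^t)$ if and only if*
$$x^k(h)\in K_k(h)\quad\text{for }\sigma^k\text{-almost every }h,\qquad k=0,\dots,N.\tag{3.4}$$

*Proof.* Suppose $x$ is feasible for $(\mathrm P^t)$. If $\omega\in T_k(h)$, then $x\circ\omega\in Y_k(x^{k-1}(h))$, and so $\varphi_k(\omega,x^{k-1}(h))\le t$. Also $x(\xi)\in K_N(\xi)$. This proves necessity.

For sufficiency we first establish an extension property:
$$z\in K_{k-1}(h),\ h'\in\Gamma_k(h)\quad\Longrightarrow\quad(z,u)\in K_k(h')\text{ for some }u\in R^{n_k}.\tag{3.5}$$
For $k=N$ this is the definition of $K_{N-1}$. For $k<N$, consider the compact convex sets
$$C(\omega)=\{u:(z,u)\in X^k,\ \varphi_{k+1}(\omega,(z,u))\le t\},\qquad\omega\in T_{k+1}(h').$$
Any $\omega_0,\dots,\omega_{n_k}\in T_{k+1}(h')$ together form a tree in $T_k(h)$, for which the minimum in (3.3) is at most $t$. A minimizer is a list of $n_k+1$ trees in $X$ with a common stem $(z,u)$. This $u$ lies in every $C(\omega_j)$. Helly's theorem now gives (3.5).

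Each $K_k$ has a Borel graph. For $k=N$ the graph is closed. For $k<N$, its complement in $\Xi^k\times X^k$ is the image of $\{\varphi_{k+1}>t\}$ under the continuous map $(\omega,z)\mapsto(\text{stem of }\omega,z)$. The set $\{\varphi_{k+1}>t\}$ is open in a compact metric space, so both it and its image are countable unions of compact sets. The Arsenin–Kunugui theorem therefore provides a Borel function $s_k(h',z)$, defined on the Borel set where $\{u:(z,u)\in K_k(h')\}\ne\emptyset$, which selects such a $u$.

Assume (3.4). Define $x'_1,\dots,x'_N$ successively as follows. For $h'\in\Gamma_k(h)$, put $z=x'^{\,k-1}(h)$ and
$$x'_k(h')=\begin{cases}x_k(h')&\text{if }(z,x_k(h'))\in K_k(h'),\\ s_k(h',z)&\text{otherwise.}\end{cases}$$
Condition (3.4) for $k=0$ says that $K_0$ is nonempty. By induction and (3.5), the definition always makes sense, and $x'^{\,k}(h')\in K_k(h')$ for every $h'$. By induction and (3.4), $x'^{\,k}=x^k$ almost surely. For $k=N$ this is the assertion. ∎

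**PROPOSITION 4.** *Let $w$ be a modulus and $t=w(\delta_{\mathbf n}(\sigma))$. Every feasible solution of $(\mathrm P_\infty)$ agrees almost surely with a feasible solution of $(\mathrm P^t)$.*

*Proof.* Let $x$ satisfy (1.1) on a set $A$ of full measure. We verify (3.4). The condition involving $K_N$ holds since $t\ge0$.

Fix $k\in\{1,\dots,N\}$. For almost every $h\in\Xi^{k-1}$, we have $\gamma_k(h)\le\delta_{\mathbf n}(\sigma)$, and $\mu_k(h)$-almost every tree $\eta$ has its values in $A$. Fix such an $h$ and put $z=x^{k-1}(h)$. For these trees $x\circ\eta$ is a $k$-tree in $X$ with stem $z$, so $z\in X^{k-1}$ and $\varphi_k(\eta,z)\le0$. By continuity,
$$\varphi_k(\eta,z)\le0\qquad\text{for all }\eta\in S_k(h).$$

Let $\omega\in T_k(h)$ and $\lambda\in\Delta_k$. Choose $\eta\in S_k(h)$ with $d_\lambda(\omega,\eta)\le\delta_{\mathbf n}(\sigma)$. Then choose $y\in Y_k(z)$ with $f(\eta(\ell),y(\ell))\le0$ for all $\ell$. By concavity and monotonicity of $w$,
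$$\sum_\ell\lambda_\ell f(\omega(\ell),y(\ell))\le\sum_\ell\lambda_\ell\,w(|\omega(\ell)-\eta(\ell)|)\le w(d_\lambda(\omega,\eta))\le t.$$
The minimax theorem gives
$$\varphi_k(\omega,z)=\sup_{\lambda\in\Delta_k}\ \min_{y\in Y_k(z)}\sum_\ell\lambda_\ell f(\omega(\ell),y(\ell))\le t.$$
Hence $z\in K_{k-1}(h)$, and Proposition 3 applies. ∎

**PROPOSITION 5.** *If $(\mathrm P)$ is feasible, its infimum is attained. If $(\mathrm P_\infty)$ is feasible, then $\min(\mathrm P_\infty)=\sup(\mathrm D_1)$.*

*Proof.* The feasible solutions of $(\mathrm P)$ define a bounded convex subset of $\mathcal L^2(\sigma;R^n)$. This set is closed. Indeed, from a convergent sequence in it, extract an almost surely convergent subsequence and take its coordinatewise upper limit $x\in\mathcal N$. The sets $K_k(h)$ for $t=0$ are closed, so (3.4) passes to $x$, and Proposition 3 applies. The set is therefore weakly compact. Taking all constraint functions to be zero shows that the image of $\mathcal X$ in $\mathcal L^2$ is weakly compact too.

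If $p\in\mathcal P$ is absolutely continuous, $L(\cdot,p)$ is well defined and convex on this image. It is norm continuous by dominated convergence, and hence weakly lower semicontinuous. The case $p=0$ gives attainment in $(\mathrm P)$. The minimax theorem gives
$$\min_{x\in\mathcal X}\ \sup_{p\in\mathcal P,\ p\ll\sigma}L(x,p)=\sup(\mathrm D_1).$$
The inner supremum is $\Phi(x)$ if (1.1) holds almost surely, and $+\infty$ otherwise. Every feasible solution of $(\mathrm P_\infty)$ has a version in $\mathcal X$, by Proposition 4. So the left side is $\min(\mathrm P_\infty)$. ∎

*Proof of Theorem 1.* (i) Proposition 2 with $\Psi=\Phi$ gives $\inf(\mathrm P)=\inf(\mathrm P_c)\le g(p)$ for some $p\in\mathcal P$. Together with weak duality and Proposition 5, this proves (2.3). The description of saddle points follows from $\min_x\sup_pL=\max_p\inf_xL$.

For the remaining assertions, use Proposition 2 twice more. Applied to the constraint functions $f_i+\varepsilon/2$, it shows that they admit a continuous feasible solution. Applied to $\Psi(x')=\int|x'-x|\,d\sigma$, with $x$ feasible for $(\mathrm P)$, it gives the density.

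(ii) Put $t=w(\delta_{\mathbf n}(\sigma))$. Adding a constant to the constraint functions does not affect $w$. Proposition 4 for the functions $f_i+\varepsilon$ gives a version of $\tilde x$ in $\mathcal X$ with $f_i\le t-\varepsilon<0$ everywhere. So $(\mathrm P)$ is strictly feasible.

Let $\bar x$ solve $(\mathrm P_\infty)$, and put $\tau=t/\varepsilon$. The function $(1-\tau)\bar x+\tau\tilde x$ almost surely takes values in $X$ and satisfies $f_i\le-t$. By Proposition 4 for the functions $f_i+t$, it has a version feasible for $(\mathrm P)$. Its cost is at most $\Phi(\bar x)+\tau(\Phi(\tilde x)-\Phi(\bar x))$, which gives (2.4).

(iii) Here $\delta_{\mathbf n}(\sigma)=0$, so (ii) and (i) apply and the right side of (2.4) vanishes. ∎

## 4. Proof of the Converse

A tree that conditional sampling cannot approximate can be turned into a linear problem with a gap.

**PROPOSITION 6.** *Let $0\le t<\delta_{\mathbf n}(\sigma)$. There is an essentially strictly feasible linear problem over $\sigma$ with*
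$$\inf(\mathrm P^t)>\min(\mathrm P_\infty).\tag{4.1}$$
*If $N\le2$, its dimension vector can be taken to be $\mathbf n$. For every $N$, there is an essentially strictly feasible problem over $\tilde\sigma$ with dimension vector $\mathbf n$ that satisfies* (4.1).

*Proof.* By (3.1), there are $k$ and $(\omega,\lambda)\in Q_k$ such that the functions
$$r(h)=d_\lambda(\omega,S_k(h)),\qquad\rho(h)=d_\lambda(\omega,T_k(h))$$
satisfy $r>\rho+t$ on a set of positive $\sigma^{k-1}$-measure.

For $k\le j\le N$, a *node of level $j$* is an initial segment $a=(\ell_k,\dots,\ell_{j-1})$ of an element of $I_k$. The empty segment $o$ has level $k$, and the elements of $I_k$ have level $N$. A node $a$ of level $j<N$ has the children $ai$, $i=0,\dots,n_j$. Let $\lambda_a>0$ be the sum of the $\lambda_\ell$ over the $\ell$ that extend $a$.

For each node $a$ of level $j$, define Borel functions $V_a$ on $\Xi^j$ and $W_a$ on $\Xi^{j-1}$ by the backward recursion
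$$V_\ell(\xi)=|\xi-\omega(\ell)|,\qquad W_a(h)=\operatorname*{ess\,inf}_{\kappa_j(h)}V_a,\qquad V_a=\sum_{i=0}^{n_j}\frac{\lambda_{ai}}{\lambda_a}W_{ai}\quad(j<N).$$
Their values lie in $[0,\operatorname{diam}\Xi]$.

The essential infimum of a sum of independent bounded variables is the sum of their essential infima. The essential infimum under a mixture is the essential infimum of the essential infima under its components. By (1.4) and backward induction, $W_a(h)$ is therefore the essential infimum under $\mu_j(h)$ of
$$\eta\mapsto\sum_{\ell'\in I_j}\frac{\lambda_{a\ell'}}{\lambda_a}\,|\eta(\ell')-\omega(a\ell')|.$$
In particular $W_o=r$.

For each node $a$ of level $j<N$, introduce scalar decision variables $u_{a1},\dots,u_{an_j}$ at stage $j$. Let $u_{a0}$ denote the linear function of them determined by
$$\sum_{i=0}^{n_j}\lambda_{ai}u_{ai}=0.\tag{4.2}$$
Let $U_\ell$ be the sum of the $u_b$ over the nonempty initial segments $b$ of $\ell$. The constraints are
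$$s+U_\ell\le|\xi-\omega(\ell)|,\qquad\ell\in I_k.\tag{4.3}$$
Here $s$ is a constant if $k=1$, and a decision variable of stage $k-1$ if $k\ge2$. Unused variables may be added at any stage. Let $X$ be the cube in which all variables have absolute value at most $1+\operatorname{diam}\Xi$. The system (4.3) has two properties.

*(A) It can be satisfied almost surely with $s=r(\xi^{k-1})$.*

Take $u_{ai}=W_{ai}(\xi^j)-V_a(\xi^j)$ for $a$ of level $j$. This choice is nonanticipative, respects the bounds, and is consistent with (4.2). If $o=a_k,\dots,a_N=\ell$ are the initial segments of $\ell$, then
$$r(\xi^{k-1})+U_\ell=V_\ell(\xi)+\sum_{j=k}^N\big[W_{a_j}(\xi^{j-1})-V_{a_j}(\xi^j)\big].$$
Each bracket is almost surely nonpositive, by the definition of $W_{a_j}$.

*(B) If nonanticipative decisions satisfy it with tolerance $t$ at every point of $\Xi$, then $s(h)\le\rho(h)+t$ for every $h\in\Xi^{k-1}$.*

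Take $\eta\in T_k(h)$. Evaluate constraint $\ell$ at $\xi=\eta(\ell)$, multiply by $\lambda_\ell$, and sum over $\ell$. For a node $a$ of level $j<N$, the scenarios $\eta(\ell)$ with $\ell$ extending $a$ have the same history at stage $j$. They therefore give the same values to $u_{a0},\dots,u_{an_j}$, and the total contribution of these variables is zero by (4.2). What remains is $s(h)\le d_\lambda(\omega,\eta)+t$. Now minimize over $\eta$.

If $k=1$, then $r$ and $\rho$ are numbers. Choose $s$ with $\rho+t<s<r$, and let $f_0=0$. By (A) the problem is essentially strictly feasible, and by (B) the problem $(\mathrm P^t)$ is infeasible.

If $k\ge2$, approximate the indicator of $\{r>\rho+t\}$ in $\mathcal L^1(\sigma^{k-1})$ to obtain a continuous $\psi\ge0$ on $\Xi^{k-1}$ with $\int\psi\,(r-\rho-t)\,d\sigma^{k-1}>0$. Let $f_0=-\psi(\xi^{k-1})\,s$. The choice $s=-1$, $u=0$ is strictly feasible. By (A) and (B),
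$$\min(\mathrm P_\infty)\le-\int\psi\,r\,d\sigma^{k-1}<-\int\psi\,(\rho+t)\,d\sigma^{k-1}\le\inf(\mathrm P^t).$$

This proves (4.1). If $N\le2$, the construction uses at most $n_1$ variables, all at stage 1, so it can be padded to dimension $\mathbf n$.

Over $\tilde\sigma$, impose only the constraint in (4.3) whose index is $\ell=(\iota_k,\dots,\iota_{N-1})$. At a stage $j$ with $k\le j<N$, this constraint involves only the variables of the node $(\iota_k,\dots,\iota_{j-1})$, and that node has already been observed. We therefore use the same $n_j$ variables for all nodes of level $j$. After padding, we have a problem of dimension $\mathbf n$ with one constraint function, which is continuous and is affine in the decisions.

Property (A) persists, since at each stage we can use the values prescribed for the observed node. For (B), fix $\iota_1,\dots,\iota_{k-1}$ arbitrarily, and evaluate the constraint at the scenario $\eta(\ell)$ with $(\iota_k,\dots,\iota_{N-1})=\ell$. The stage-$j$ decision again depends only on the initial segment of $\ell$ of level $j$, so the same cancellation gives $s\le\rho(\xi^{k-1})+t$. The rest of the argument is unchanged. ∎

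*Proof of Theorem 2.* Part (i) follows from Theorem 1(iii) and Proposition 6 with $t=0$.

In (ii), the value $t=\delta(\sigma)$ suffices by Proposition 4, with the identity as modulus. A smaller $t\ge0$ is less than some $\delta_{\mathbf n}(\sigma)$, and is excluded by Proposition 6.

For (iii), a tree for $\tilde\sigma$ is a pair consisting of a tree in $\Xi$ and a tree of noise values. Its sampling law is a product, whose second factor charges every point of the finite set of noise trees with the given stem. So $\tilde\sigma$ is $\mathbf n$-exhaustive whenever $\sigma$ is, and Theorem 1(iii) then applies to both measures. The reverse implications are Proposition 6 with $t=0$. ∎

## 5. Exhaustive Measures

All three parts of Theorem 3 come from one criterion.

**PROPOSITION 7.** *Let $G\subset\Xi$ be a countable union of compact sets with $\sigma(G)=1$. Suppose that for $k=1,\dots,N$:*

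1. *the projection $G^k\to G^{k-1}$ is open in the relative topologies;*
2. *$\Gamma_k(h)\cap G^k\subset\operatorname{supp}\kappa_k(h)$ for almost every $h$.*

*Then for every $\mathbf n$ and $k$, and almost every $h$, the set $S_k(h)$ contains all trees in $T_k(h)$ with values in $G$.*

*Proof.* Let $T_k^G$ be the set of $k$-trees with values in $G$. We prove the assertion by backward induction, together with the openness of the stem map $T_k^G\to G^{k-1}$. For $k=N$ these are the hypotheses.

Let $k<N$. The sets
$$U=(U_0\times\dots\times U_{n_k})\cap T_k^G,\qquad U_i\text{ open in }T_{k+1}^G,$$
form a base of $T_k^G$. Given such a set, let $O$ consist of the $h'\in G^k$ that occur as a stem in every $U_i$. By induction, $O$ is open in $G^k$. The stems of the trees in $U$ form the projection of $O$, which is open in $G^{k-1}$ by hypothesis 1.

For almost every $h$, hypothesis 2 holds and $\kappa_k(h)$-almost every $h'$ has three properties: it belongs to $G^k$, it satisfies the assertion for $k+1$, and $\mu_{k+1}(h')$ is carried by $T_{k+1}^G$. Fix such an $h$, and suppose that $U$ contains a tree with stem $h$. Then $O$ meets $\Gamma_k(h)$, so $\kappa_k(h)(O)>0$. For $\kappa_k(h)$-almost every $h'\in O$, each $U_i$ meets $S_{k+1}(h')$ and so has positive $\mu_{k+1}(h')$-measure. By (1.4), $\mu_k(h)(U)>0$. ∎

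*Proof of Theorem 3.* (i) Take $G=\Xi$. Both hypotheses of Proposition 7 are automatic for $k=1$. Let $k\ge2$. Lower semicontinuity of the sections means that $\Xi\to\Xi^{k-1}$ is open, and then so is $\Xi^k\to\Xi^{k-1}$. The set
$$S=\{\xi\in\Xi:\xi^k\in\operatorname{supp}\kappa_k(\xi^{k-1})\}$$
is Borel, has full measure, and projects onto $\Xi^{k-1}$. By laminarity, its section over almost every $h\in\Xi^{k-1}$ is dense in that of $\Xi$. For such $h$, the closed set $\operatorname{supp}\kappa_k(h)$ is dense in $\Gamma_k(h)$, and so equals it. Proposition 7 gives (e) for every $\mathbf n$.

(ii) Take $G=\operatorname{int}\Xi$, which has full measure. The sets $G^k$ are open in their Euclidean spaces, so the projections are open. By Fubini's theorem, $\sigma^k$ is equivalent to Lebesgue measure on $G^k$. Likewise, for almost every $h$, the law $\kappa_k(h)$ is equivalent to Lebesgue measure on the open section of $G^k$ over $h$. Thus Proposition 7 applies.

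Almost every $h$ lies in $G^{k-1}$ and satisfies its conclusion. For such an $h$, choose $a\in G$ with $a^{k-1}=h$. If $\omega\in T_k(h)$ and $0<\tau\le1$, then $\ell\mapsto(1-\tau)\omega(\ell)+\tau a$ is a tree with stem $h$ and values in $G$. It therefore lies in $S_k(h)$. Letting $\tau\to0$ gives $\omega\in S_k(h)$.

(iii) For a Borel set $A\subset\Xi^k$, put
$$A^-=\{h\in\Xi^{k-1}:\kappa_k(h)(A)>0\}.$$
Choose countable algebras $\mathcal A_k$ of Borel subsets of $\Xi^k$, $k=0,\dots,N$, with the following properties:

- $\mathcal A_k$ contains a base of open sets;
- for $k\ge1$, $\mathcal A_k$ contains the preimages of the members of $\mathcal A_{k-1}$;
- for $k\ge1$, $A\in\mathcal A_k$ implies $A^-\in\mathcal A_{k-1}$.

Such algebras are obtained by starting from countable bases and applying the required operations in countably many rounds. Enumerate $\mathcal A_k$ as $A_{k1},A_{k2},\dots$, with repetitions allowed, and define
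$$\zeta_k(h)=\sum_{i\ge1}2\cdot3^{-i}\,1_{A_{ki}}(h).$$
These functions take values in the Cantor set. The support $\hat\Xi$ of $\hat\sigma$ is compact, and so $\hat\Xi^k$ is the support of $\hat\sigma^k$. In particular, *every null open subset of $\hat\Xi^k$ is empty.*

For $A=A_{ki}$, let $\hat A\subset\hat\Xi^k$ be the set where the $i$th digit in the Cantor expansion of the last coordinate is 2. (For $k=0$, identify the two one-point spaces.) This set is clopen, and the events $\hat\xi^k\in\hat A$ and $\xi^k\in A$ agree almost surely. No other clopen set has this property. Hence $A\mapsto\hat A$ respects Boolean operations and preimages under truncation.

The sets $\hat A$ separate the points of $\hat\Xi^k$. Two points that differ in an added coordinate are separated by a digit of that coordinate, and $\mathcal A_k$ contains the corresponding preimage. If their original coordinates $h,h'$ differ, take an open $A\in\mathcal A_k$ with $h\in A$ and $h'\notin\operatorname{cl}A$. The subsets $\{\xi^k\in A\}\setminus\hat A$ and $\hat A\setminus\{\xi^k\in\operatorname{cl}A\}$ of $\hat\Xi^k$ are open and null, hence empty. So $\hat A$ separates the two points. A separating algebra of clopen sets in a compact space is a base, so the sets $\hat A$ form a base of $\hat\Xi^k$.

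Let $\hat\kappa_k$ denote the conditional laws for $\hat\sigma$. The histories $\hat\xi^j$ and $\xi^j$ generate the same information for every $j$. Hence, for almost every $\hat h\in\hat\Xi^{k-1}$ and all $A\in\mathcal A_k$,
$$\hat\kappa_k(\hat h)(\hat A)>0\quad\Longleftrightarrow\quad\hat h\in\widehat{A^-}.\tag{5.1}$$
Let $\pi:\hat\Xi^k\to\hat\Xi^{k-1}$ be the projection. The sets
$$\hat A\setminus\pi^{-1}\big(\widehat{A^-}\big)\qquad\text{and}\qquad\widehat{A^-}\setminus\pi(\hat A)$$
are open, the second because $\pi(\hat A)$ is compact. Both are null by (5.1), and so both are empty. Thus $\pi(\hat A)=\widehat{A^-}$, and $\pi$ is open. Moreover, (5.1) now says that for almost every $\hat h$, each basic set meeting the fiber over $\hat h$ has positive conditional probability. Proposition 7 with $G=\hat\Xi$ shows that $\hat\sigma$ is exhaustive.

Finally, regard a problem over $\sigma$ as a problem over $\hat\sigma$ by letting the $f_i$ ignore the added coordinates. A recourse function for $\sigma$ is then also one for $\hat\sigma$. Conversely, a recourse function for $\hat\sigma$ gives one for $\sigma$ on substituting $\zeta_j(\xi^j)$ for the added coordinates, and setting its $k$th component to zero on the null set where the resulting history is outside $\hat\Xi^k$. Both passages preserve the cost and the almost sure constraints. Hence $\min(\mathrm P_\infty)$ and essential strict feasibility are unchanged, and Theorem 1(iii) completes the proof. ∎
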